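# HOW MANY TASKS CAN ONE FEATURE REPRESENTATION BE ALIGNED WITH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature representation is trained once and used for many tasks. Two measurements have been proposed for judging it: *local alignment*, the probability that two close points share a label, and *congregation*, the probability that two points are close. We ask how many tasks can simultaneously have alignment $(1+\rho)/2$ in a feature space of dimension $f$ and congregation $p$. For independent tasks and the best choice of norm, the answer has order $\log(1/p)/\rho+\min\{f,\log(1/p)\}/\rho^2$, with absolute constants, for all $f\ge3$. Euclidean features attain this order down to $\rho\approx f^{-1/4}$, by an arithmetic encoding, but they can fall short once $\rho\ll f^{-1/2}$. For tasks that are only pairwise independent, the Euclidean answer has order $p^{-1}\rho^{-2f/(f+1)}$ in each dimension $f\geq2$. The upper bounds hold for every encoder and every input distribution.

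## 1 Introduction

The paper *A theoretically grounded characterization of feature representations* (Anonymous) describes a representation by its local alignment and its congregation. It argues that few-shot transfer needs both to be high, and it studies them one task at a time.

For a single task there is no conflict: collapsing each class to a point gives perfect alignment and congregation $1/2$. However, a pre-trained representation must serve many tasks, and they all share the same set of close pairs. How many tasks can that set serve?

Let $\rho$ be the required advantage over chance, $p$ the required congregation and $f$ the dimension. Put $L=\log(1/p)$ and $\ell=\min\{f,L\}$. We find the following orders for the largest number of tasks.

| Tasks | Feature space | Number of tasks |
|---|---|---|
| Independent | Best norm, $f\ge3$ | $L/\rho+\ell/\rho^2$ |
| Independent | Euclidean, $\rho\ge f^{-1/4}\sqrt{\log 2f}$ | $L/\rho+\ell/\rho^2$ |
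| Independent | Euclidean, $p$ fixed | $\min\{\sqrt f/\rho,\ 1/\rho^2\}$ |
| Pairwise independent | Best norm, $f\ge3$ | $p^{-1}\rho^{-2}$ |
| Pairwise independent | Euclidean, $f\ge2$ fixed | $p^{-1}\rho^{-2f/(f+1)}$ |

Each row is a pair of matching upper and lower bounds. Constants are absolute, except that they may depend on a parameter marked as fixed. For independent tasks with $\rho$ fixed and $f=o(L)$, we also find the exact leading constant. One Euclidean regime remains open, and we describe it in Section 9.

## 2 Related work

**Analyzing feature representations:** We take the two definitions from Anonymous and use none of that paper's theorems. Khan (2026) limits multi-task performance through the information carried by a shared bottleneck. Our features may carry unlimited information, and only their geometry is constrained. Kamath et al. (2020) study the dimension needed for linear prediction of a class of tasks, with no constraint on congregation.

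**Correlation with inner products:** The level-one inequality (Talagrand, 1996) bounds the number of independent tasks by $O(L/\rho^2)$, without reference to dimension. The closest refinement we know is due to Girish et al. (2023). They show that the output of a $k$-bit communication protocol has covariance $O(\sqrt k)$ with the inner product of two random sign vectors. Together with the protocols for VC classes of Kremer et al. (1999), this suggests our $\sqrt f$ law at constant $p$. But conditioning such a bound on an event of probability $p$ loses a factor $1/p$, where Claim 3 loses only $\log(e/p)$. Sign-rank bounds for Gap Hamming Distance (Frick et al., 2026) require correctness on every promised pair, whereas our representations may miss almost all similar pairs.

**Tools:** Our upper bounds use chaining (Dudley, 1967), the packing lemma of Haussler (1995), a sequential decomposition in the style of Marton (1996), and the "wringing" idea of Ahlswede (1982). The norm in Theorem 2 follows the idea of Naszódi & Taschuk (2010), who showed that translates of a three-dimensional convex body can have unbounded VC dimension. Packing a long inner product into a short one, guessing its value and squaring is due to Williams (2018) and Chen (2018). Theorem 3 turns this device into a distribution with controlled congregation. The spectral decay behind Theorem 5 is classical for the uniform measure on a torus. We prove it for every distribution, with the sharp dependence on $p$.

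## 3 Problem setup

An input $x\sim\mathcal D$ has bounded features $Z=\phi(x)\in\mathbb R^f$ and labels $Y=(y_1,\dots,y_T)\in\{-1,1\}^T$, one per task. Each label is a fair sign. The input space and $\phi$ are unrestricted, so a construction just specifies the joint law of $(Z,Y)$.

Let $(Z',Y')$ be an independent copy. Fix a norm and a resolution $\alpha>0$, and let $\mathcal E=\{\|Z-Z'\|\le\alpha\}$ be the event that the pair is *close*. The congregation is $p_c=P(\mathcal E)$. The local alignment of task $t$ is $p_{a,t}=P(y_t=y_t'\mid\mathcal E)$, and its *advantage* is
$$2p_{a,t}-1=\mathbb E[y_ty_t'\mid\mathcal E].$$

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_f,C_f$ may depend on $f$.

We use three standard facts. First, a sum $S_n$ of $n$ independent fair signs satisfies, for an absolute constant $C_1>1$ and all $0\le s\le1$ (Szarek, 1976; Montgomery-Smith, 1990),
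$$\mathbb E|S_n|\ge\sqrt{n/2},\qquad P(S_n\ge sn)\ge C_1^{-1}e^{-C_1s^2n}.\tag{1}$$
Second, Jensen's inequality gives, for any event $A$ of positive probability,
$$\mathbb E[X\mid A]\le\log\big(\mathbb Ee^X/P(A)\big).\tag{2}$$
Third, for any probability measure $\mu$ on $\mathbb R^f$ and $0<\epsilon\le1$, the Euclidean balls of radius $\alpha$ have an $\epsilon$-net in the distance $\mu(B\triangle B')$ of size at most
$$\min\{(C/\epsilon)^{f+1},\ C_f\,\epsilon^{-f}\}.\tag{3}$$
This is the packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5). It applies because these balls have VC dimension at most $f+1$ and cut out $O_f(m^f)$ subsets of any $m$ points.

## 4 Two notions of capacity

**Definition 1.** *Let $0<\rho\le1$ and $0<p\le1/2$. The **capacity** $N_2(f,\rho,p)$ is the largest number of mutually independent tasks that can all have advantage at least $\rho$ in Euclidean $\mathbb R^f$ with $p_c\ge p$. We write $N_*$ when the norm may also be chosen. The **pairwise capacities** $M_2$ and $M_*$ are defined in the same way for pairwise independent tasks.*

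Recall that $L=\log(1/p)\ge\log2$ and $\ell=\min\{f,L\}$. Our bounds on the order of $N_2$ and $N_*$ all take the form
$$F(g)=\frac1\rho\Big(L+\ell\min\{g,1/\rho\}\Big).$$

Two simple operations will shorten our constructions.

**Claim 1.** *(a) If $T$ independent tasks have average advantage at least $\rho$, we can give each of them advantage at least $\rho$ in the same normed space, at the cost of dividing $p_c$ by $T$.*

*(b) For $N\in\{N_2,N_*\}$ and $\rho\le\rho_0\le 1$, we have $N(f,\rho,p)\ge\frac{\rho_0}{6\rho}N(f,\rho_0,p)$.*

*Proof.* For (a), take an equal mixture of $T$ distant translates of the representation, and shift the tasks cyclically by $j$ in the $j$-th translate.

For (b), we may assume $\rho_0\ge2\rho$. Let $k$ be the largest odd integer at most $\rho_0/(2\rho)$, so that $k\geq\rho_0/(6\rho)$. Using fresh randomness, replace each $y_t$ by $k$ signs drawn uniformly subject to having majority $y_t$. The new labels are independent and fair. Given $(Z,Y)$, each has mean $y_t\,\mathbb E|S_k|/k$. By (1), its advantage is at least $\rho_0/(2k)\geq\rho$. □

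For upper bounds, we cut the feature space into small cells. Choose a maximal set of centers at pairwise distances greater than $\alpha/2$. Assign each point to the first center within distance $\alpha/2$, obtaining cells $V_i$. Write $i\sim j$ if the centers are within $2\alpha$, so that every close pair lies in cells with $i\sim j$. Comparing volumes of balls of radii $\alpha/4$ and $9\alpha/4$ shows that each $i$ has at most $K=9^f$ such neighbors, including itself. Put
$$w_i=P(Z\in V_i),\qquad q_{ij}=P(\mathcal E\mid Z\in V_i,Z'\in V_j),\qquad r_{ij}=w_iw_jq_{ij},$$
ignoring cells of mass zero. Let $J$ be the pair of indices of the cells containing $Z$ and $Z'$.

**Claim 2.** *For every norm, $\sum_iw_i^2\le p_c$, and*
$$\mathbb E[\log(1/q_J)\mid\mathcal E]\le\log K,\qquad \mathbb E[\log(1/r_J)\mid\mathcal E]\le2\log(K/p_c).$$

*Proof.* Two points in the same cell are close, which gives the first inequality. Given $\mathcal E$, we have $J=(i,j)$ with probability $r_{ij}/p_c$. Therefore
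$$\mathbb E[q_J^{-1}\mid\mathcal E]\le\frac1{p_c}\sum_{i\sim j}\frac{w_i^2+w_j^2}2\le K,\qquad \mathbb E[r_J^{-1/2}\mid\mathcal E]\le\frac1{p_c}\sum_{i\sim j}\frac{w_i+w_j}2\le\frac K{p_c}.$$
Now apply Jensen's inequality. □

## 5 How many independent tasks can we hope for?

The advantages sum to $\mathbb E[\langle Y,Y'\rangle\mid\mathcal E]$. We therefore ask how far closeness can bias an inner product. Call a random vector $U\in\mathbb R^T$ *subgaussian* if $\mathbb Ee^{\langle\theta,U\rangle}\le e^{|\theta|^2/2}$ for all $\theta$.

**Claim 3.** *Let $(Z,U)$ and $(Z',U')$ be independent, possibly with different laws. Suppose $U,U'\in[-2,2]^T$ are subgaussian, and let $q=P(\mathcal E)>0$. Then*

*(a) for every norm, $\mathbb E[\langle U,U'\rangle\mid\mathcal E]\le\sqrt{8T\log(1/q)}$;*

*(b) for the Euclidean norm, $\mathbb E[\langle U,U'\rangle\mid\mathcal E]\le C\sqrt f\log(e/q)$.*

*Proof.* We have $\mathbb Ee^{\lambda\langle U,U'\rangle}\le e^{2\lambda^2T}$. Applying (2) and optimizing over $\lambda>0$ gives (a). In the same way, for any event $A$ and any $n$ fixed vectors $v_i$ of length at most $b$,
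$$\mathbb E\big[\max_i\langle U,v_i\rangle\mid A\big]\le b\sqrt{2\log(n/P(A))}.\tag{4}$$

For (b), let $\mu$ be the law of $Z'$, and put $m(B)=\mathbb E[U'\mathbf 1_{Z'\in B}]$. Apply (4) to $U'$ with $n=1$, on the events $Z'\in B\setminus B'$ and $Z'\in B'\setminus B$. This gives
$$|m(B)-m(B')|\le C\delta\sqrt{\log(e/\delta)}\quad\text{whenever }\mu(B\triangle B')\le\delta\le1.\tag{5}$$

Let $B(z)$ be the ball of radius $\alpha$ about $z$. For $k\ge0$, set $B_k(z)=\emptyset$ if $\mu(B(z))\le2^{-k}$. Otherwise let $B_k(z)$ be a nearest member of a fixed $2^{-k}$-net from (3). Then
$$m(B(z))=\sum_{k\ge1}v_k(z),\qquad v_k(z)=m(B_k(z))-m(B_{k-1}(z)).$$
By (3) and (5), the vector $v_k$ takes at most $e^{Cfk}$ values, each of length at most $C2^{-k}\sqrt k$. Also, $v_k(Z)=0$ outside the event $A_k=\{\mu(B(Z))>2^{-k}\}$.

Put $\omega_k=2^{-k}P(A_k)$. Omitting terms with $\omega_k=0$, inequality (4) gives
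$$\begin{aligned}\mathbb E[\langle U,U'\rangle\mathbf 1_{\mathcal E}]=\sum_{k\geq1}\mathbb E\langle U,v_k(Z)\rangle&\le C\sum_k\omega_k\sqrt k\sqrt{fk+\log(1/P(A_k))}\\&\le C\sqrt f\sum_k\omega_k\log(1/\omega_k).\end{aligned}$$
Summing a geometric series gives $\sum_k\omega_k\le2\,\mathbb E\mu(B(Z))=2q$. So the terms with $\omega_k\ge q^4$ contribute at most $8q\log(1/q)$ to the last sum. Each other term is at most $2\sqrt{\omega_k}\le2q\,2^{-k/4}$. The sum is thus at most $Cq\log(e/q)$, and dividing by $q$ proves (b). □

When $L>f$, we can do better by applying Claim 3 inside pairs of cells, where close pairs are less rare. Conditioning on a cell destroys the independence of the labels, so we first subtract a drift.

**Theorem 1.** *For all $f,\rho,p$, we have $N_*\le C\,F(\infty)$ and $N_2\le C\,F(\sqrt f)$.*

*Proof.* If $f\ge L$, apply Claim 3 with $U=Y$ and $U'=Y'$. It gives $T\rho\le\sqrt{8TL}$, and in the Euclidean case also $T\rho\le C\sqrt fL$. Both bounds follow.

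Suppose $f<L$, and condition on $J=(i,j)$. The two samples remain independent. Define
$$a_t=\mathbb E[y_t\mid y_1,\dots,y_{t-1},\,Z\in V_i],\qquad U=Y-a,$$
and define $a',U'$ likewise. The coordinates of $U$ are martingale differences, each with conditional range of length at most $2$. By Hoeffding's lemma, $U$ is subgaussian under the conditional law, and so is $U'$.

The conditional density of $Y$ relative to the uniform law is $\prod_t(1+a_ty_t)$, and it is at most $1/w_i$. Given the earlier labels, the mean of $(1+a_ty_t)^{-1/2}$ is
$$\tfrac12\big(\sqrt{1+a_t}+\sqrt{1-a_t}\big)\le e^{-a_t^2/8}.$$
Hence $e^{|a|^2/8}\prod_t(1+a_ty_t)^{-1/2}$ has mean at most $1$, and so $e^{|a|^2/8}$ has mean at most $w_i^{-1/2}$. By independence and (2),
$$\mathbb E\big[|a|^2+|a'|^2\mid J,\mathcal E\big]\le8\log(1/r_J).$$

Next, expand the inner product:
$$\langle Y,Y'\rangle\le\langle U,U'\rangle+\Big(\langle U,a'\rangle-\tfrac12|a'|^2\Big)+\Big(\langle U',a\rangle-\tfrac12|a|^2\Big)+|a|^2+|a'|^2.$$
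The exponential of each bracket has mean at most $1$. By (2), each bracket has mean at most $\log(1/q_J)\le\log(1/r_J)$ given $\mathcal E$. Thus
$$\mathbb E[\langle Y,Y'\rangle\mid J,\mathcal E]\le\mathbb E[\langle U,U'\rangle\mid J,\mathcal E]+10\log(1/r_J).$$

Apply Claim 3 with $q=q_J$, and average over $J$ given $\mathcal E$ using Claim 2. Part (a) and concavity give
$$T\rho\le20(L+\log K)+\sqrt{8T\log K}.$$
Since $\log K\le Cf\le CL$, this yields $T\le C(L/\rho+f/\rho^2)$. In the Euclidean case, part (b) also gives $T\rho\le C(L+f^{3/2})$. □

## 6 How many can we achieve?

The simplest representation sends the $2^n$ label patterns of $n=\lfloor L/\log2\rfloor$ tasks to distant points on a line. It has advantage $1$ and congregation at least $p$. Claim 1(b) then gives
$$N_*\ge N_2\ge cL/\rho.\tag{6}$$
This accounts for the first term of $F$. The second comes from pairs whose distance is near $\alpha$.

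### 6.1 Choosing the norm

**Theorem 2.** *If $f\ge3$, then $N_*\ge c\,F(\infty)$. Hence $N_*$ has order $L/\rho+\ell/\rho^2$, with absolute constants.*

*Proof.* By (6), we may assume $\rho\le1/5$, and it suffices to obtain $c\ell/\rho^2$ tasks. Let $n$ be the largest odd integer at most $1/(18\rho^2)$. Choose distinct numbers $s_y\in(0,1/10)$ for $y\in\{-1,1\}^n$, and put
$$\mathbf a_y=(s_y,0,1-s_y^2),\qquad\mathbf b_y=(0,-s_y,s_y^2).$$
The differences $\mathbf a_y-\mathbf b_{y'}$ are distinct extreme points of the symmetric convex body $G=\{z:|z_3|\le1-z_1^2-z_2^2\}$. Take $\alpha=1$, and give $\mathbb R^3$ the norm with unit ball
$$\operatorname{conv}\Big(\tfrac12G\cup\{\pm(\mathbf a_y-\mathbf b_{y'}):\langle y,y'\rangle>0\}\Big).$$
An extreme point of $G$ lies in this hull only if it is one of the generators. So $\mathbf a_y$ and $\mathbf b_{y'}$ are close exactly when $\langle y,y'\rangle>0$. Two points of the same type differ by an element of $\frac12G$ and are always close.

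Draw $Y$ uniformly, and let $Z$ be $\mathbf a_Y$ or $\mathbf b_Y$ according to an independent fair coin. Then $p_c=3/4$, and every task has advantage
$$\frac{\mathbb E|S_n|}{3n}\ge\frac1{3\sqrt{2n}}\ge\rho.$$

Concatenate $m=\min\{\lfloor f/3\rfloor,\lfloor L/\log(4/3)\rfloor\}$ independent copies, each with its own tasks, and use the maximum of their norms. The advantages are unchanged, and the congregation is $(3/4)^m\ge p$. There are $mn\ge c\ell/\rho^2$ tasks. □

### 6.2 Euclidean features

With the Euclidean norm, the obvious choice is to give each task its own coordinate. We can often do much better by storing many labels as the digits of one coordinate.

**Theorem 3.** *For all $f,\rho,p$, we have $N_2\ge c\,F(\kappa)$, where*
$$\kappa=\max\Big\{\sqrt{f/L},\ \ f^{1/4}\big/\sqrt{\log2f}\Big\}.$$
*In particular, $N_2$ has order $L/\rho+\ell/\rho^2$ whenever $\rho\ge1/\kappa$.*

*Proof.* Choose a small absolute constant $c_1$, and then a sufficiently small $c_0\le1/3$. If $\min\{\kappa,1/\rho\}\le1/c_0$, the result follows from (6). Otherwise, by (6) and Claim 1(b) with $\rho_0=1/\kappa$, it suffices to treat $1/\kappa\le\rho\le c_0$ and to obtain
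$$n=\lfloor c_1\ell/\rho^2\rfloor\ge1$$
tasks.

**Case 1: $\kappa=\sqrt{f/L}$.** Here $\ell=L$ and $n\le f$, so we can take $Z=Y$. Choosing $\alpha$ amounts to choosing a threshold for $\langle Y,Y'\rangle$.

If $L\ge2\log C_1$, use the threshold $\rho n$. Every advantage is at least $\rho$ by symmetry, and (1) gives $p_c\ge C_1^{-1}e^{-C_1c_1L}\ge p$. For smaller $L$, use the threshold $0$. Then $p_c\ge1/2$, and every advantage is at least $1/\sqrt{8n}\ge\rho$.

**Case 2: $\kappa=f^{1/4}/\sqrt{\log2f}$.** Since $\kappa\ge1/c_0$, the dimension exceeds any prescribed absolute constant. Since $\kappa\ge\sqrt{f/L}$, we have $\ell\ge\sqrt f$.

*Packing the labels.* Put $d=\lfloor\sqrt f/2\rfloor$, $b=\lceil n/d\rceil$ and $R=2n+1$. From $\rho\ge1/\kappa$ we get
$$n\le f^{3/2},\qquad b\le1+\frac{3c_1\ell}{\log2f},\qquad R\le(2f)^2.$$
Arrange the $n$ labels in a $d\times b$ array, padded with zeros, and define $u(Y),v(Y)\in\mathbb Z^d$ by
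$$u_i(Y)=\sum_{j=0}^{b-1}Y_{ij}R^j,\qquad v_i(Y)=\sum_{j=0}^{b-1}Y_{ij}R^{b-1-j}.$$
The number $H=\langle u(Y),v(Y')\rangle$ is a polynomial in $R$ of degree at most $2b-2$, with integer coefficients in $[-n,n]$. The coefficient of $R^{b-1}$ is $\langle Y,Y'\rangle$. Such expansions are unique, so $H$ determines $\langle Y,Y'\rangle$ and takes at most $R^{2b}$ values.

Let $h$ be the most likely value of $H$ among those that imply $\langle Y,Y'\rangle\ge3\rho n$, and let $q=P(H=h)$. Then $q\le1/2$, and (1) gives
$$\log(1/q)\le2b\log R+9C_1c_1\ell+\log C_1\le\ell/100.\tag{7}$$

*Turning the equation into a distance.* Let $A(Y)$ and $B(Y)$ be the tensor squares of $(u(Y),-h)$ and $(v(Y),1)$, each rescaled to length $1/4$. Then $\langle A(Y),B(Y')\rangle$ is a positive multiple of $(H-h)^2$.

Let $m=\lfloor f/2\rfloor$. Greedily choose sign vectors of length $m$ at pairwise Hamming distance at least $m/3$, and normalize them. This gives a set $\Theta$ of unit vectors with squared distances at least $4/3$. By Hoeffding's inequality and (7), its size is at least $e^{m/18}\ge q^{-2}$.

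With all random choices independent of $Y$, set
$$Z=\begin{cases}(A(Y),\,0)&\text{with probability }q,\\(-B(Y),\,\theta)&\text{otherwise, with $\theta$ uniform in }\Theta.\end{cases}$$
This uses $(d+1)^2+m\le f$ coordinates. Take $\alpha^2=9/8$.

*Counting close pairs.* Two points of the first type are always close. Two points of the second type are close exactly when $\theta=\theta'$. These events have total probability at most $2q^2$. They are independent of the labels, so $\langle Y,Y'\rangle$ has mean zero on them.

A mixed pair has squared distance $9/8+2\langle A(Y),B(Y')\rangle$, so it is close exactly when $H=h$. Counting both orders, close mixed pairs have probability $2q^2(1-q)\ge q^2$. They therefore make up at least a third of all close pairs, and on them $\langle Y,Y'\rangle\ge3\rho n$.

The average advantage is thus at least $\rho$. Claim 1(a) gives this advantage to every task, with congregation at least $q^2/n\ge e^{-\ell/50}f^{-3/2}\ge e^{-\ell}\ge p$. □

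### 6.3 Exact constants

Let $\Lambda(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$. In high dimension, the capacity follows from the Chernoff bound. In low dimension, the same formula holds with $\sqrt\rho$ in place of $\rho$.

**Theorem 4.** *Fix $0<\rho<1$ and let $L\to\infty$. For both $N=N_2$ and $N=N_*$,*
$$N\sim\frac L{\Lambda(\sqrt\rho)}\quad\text{if }f=o(L),\qquad\qquad N\sim\frac L{\Lambda(\rho)}\quad\text{if }f\ge\frac L{\Lambda(\rho)}.$$

The proof is in Appendix A.1. It shows that when $f=o(L)$, no encoder asymptotically beats vector quantization of the labels.

## 7 What if the tasks are only pairwise independent?

A fixed number of clusters supports exponentially more pairwise independent tasks than independent ones. Such tasks are orthonormal functions, so they are limited by the spectrum of the closeness kernel.

**Theorem 5.** *For $f\ge2$,*
$$c_f\,p^{-1}\rho^{-2f/(f+1)}\le M_2(f,\rho,p)\le C_f\,p^{-1}\rho^{-2f/(f+1)}.$$
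*For $f\ge3$, we have $c\,p^{-1}\rho^{-2}\le M_*(f,\rho,p)\le p^{-1}\rho^{-2}$.*

The proof is in Appendix A.2. Its main step shows that, for every distribution in Euclidean $\mathbb R^f$, the $k$-th singular value of the closeness kernel is at most $C_f\,p_c\,(kp_c)^{-(f+1)/(2f)}$.

## 8 Implications

**Few-shot guarantees cover few independent tasks:** A test point is close to one of $m$ training points with probability at most $mp_c$. Any argument that relies on such a neighbor therefore needs $p_c$ to be at least of order $1/m$. At one resolution, it can then certify advantage $\rho$ for only $O(\log(2m)/\rho^2)$ independent tasks. Yet $Z=Y$ makes $f$ tasks linearly separable. Low alignment can thus reflect the breadth of a representation and need not indicate poor quality.

**Width saturates early:** With one coordinate per task, reaching the ceiling $L/\rho^2$ takes about $L/\rho^2$ dimensions. By Theorem 3, $O(L+\rho^{-4}\log^2(2/\rho))$ dimensions reach it up to a constant factor. For example, when $L=f$ and $\rho=f^{-1/4}$, the construction in (6) and the coordinate construction serve about $f^{5/4}$ tasks. The true capacity is $f^{3/2}$, up to a factor $O(\sqrt{\log f})$.

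**The norm matters:** For fixed $p$ and $f\geq3$, the Euclidean capacity grows like $1/\rho$ as $\rho\to0$. With a norm adapted to the tasks, it grows like $1/\rho^2$.

## 9 Limitations, conclusion and future work

We have determined the order of both capacities for the best norm in dimension at least three, and of the Euclidean pairwise capacity in each dimension at least two. For $N_2$, Theorems 1 and 3 match when $\rho\ge1/\kappa$, when $L\ge f^{3/2}$, and when $L$ is bounded. They do not match everywhere: in general they differ by a factor of at most $C\min\{\sqrt L,\ f^{1/4}\sqrt{\log2f}\}$. We do not know whether the squaring step in Theorem 3 can be avoided.

All tasks here are balanced, binary and measured at a common resolution. Our constructions know the labels, and the arithmetic one needs very high precision and places much of the congregation on a small part of the population. We make no claim that training finds such representations.

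## REFERENCES

R. Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. *J. Combin. Inform. System Sci.*, 1982.

Anonymous. A theoretically grounded characterization of feature representations. Manuscript under double-blind review.

L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018. arXiv:1802.02325.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023. arXiv:2307.13926.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

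L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

A. Khan. Capacity and redundancy trade-offs in multi-task learning. arXiv:2607.16554, 2026.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Ann. Probab.*, 1996.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.

M. Naszódi and S. Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. *Discrete Math.*, 2010.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

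M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.

## A Appendix

### A.1 Proof of Theorem 4

We use the classical estimate $P(S_T\ge sT)=e^{-T(\Lambda(s)+o(1))}$ for fixed $0<s<1$.

**High dimension.** By (2), $\lambda\rho T\le T\log\cosh\lambda+L$ for all $\lambda>0$. Optimizing gives $T\Lambda(\rho)\le L$. The representation $Z=Y$ with threshold $\langle Y,Y'\rangle\ge\rho T$ attains this asymptotically.

**Low dimension, lower bound.** Draw $n=\lceil T/P(S_T\ge\sqrt\rho\,T)\rceil$ random sign vectors as codewords. By a union bound, there is a choice for which every $y\in\{-1,1\}^T$ has a codeword $\xi$ with $\langle y,\xi\rangle\ge\sqrt\rho\,T$. Assign each $y$ to such a codeword, and send the codewords to distant points on a line. Then $p_c\ge1/n$.

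If $\bar y$ is the mean of the patterns assigned to $\xi$, pairs in that cluster have mean inner product
$$|\bar y|^2\ge\langle\bar y,\xi\rangle^2/T\ge\rho T.$$
Claim 1(a) gives every task advantage at least $\rho$, with congregation at least $1/(nT)=e^{-T(\Lambda(\sqrt\rho)+o(1))}$.

**Low dimension, upper bound.** Take $T=N_*$, so that $T\ge cL$ by (6). All expectations and mutual informations below are conditional on $\mathcal E$. Put
$$W_t=(J,Y_{<t},Y'_{<t}),\qquad a_t=\mathbb E[y_t\mid W_t],\qquad b_t=\mathbb E[y_t'\mid W_t].$$

Given $J$, the law of $(Y,Y')$ has density at most $1/q_J$ relative to a product measure. Mutual information is the least relative entropy to a product measure, so Claim 2 gives $I(Y;Y'\mid J)\le\log K$. Iterating $I(A,B;A',B')\ge I(A;A')+I(B;B'\mid A,A')$ yields
$$\sum_tI(y_t;y_t'\mid W_t)\le\log K.$$
Let $s=\frac1{2T}\sum_t\mathbb E(a_t^2+b_t^2)$. By Pinsker's inequality and Cauchy–Schwarz,
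$$\rho\le\frac1T\sum_t\mathbb E[a_tb_t]+\sqrt{\frac{2\log K}T}\le s+o(1).$$

Given $J$, the law of $(Y,Y')$ also has density at most $1/r_J$ relative to the uniform law. The chain rule for relative entropy, subadditivity of entropy and Claim 2 give
$$\sum_t\mathbb E[\Lambda(a_t)+\Lambda(b_t)]\le2(L+\log K).$$
The function $u\mapsto\Lambda(\sqrt u)=\sum_{k\ge1}u^k/(2k(2k-1))$ is convex and increasing. Hence $T\Lambda(\sqrt s)\le L+\log K=(1+o(1))L$, which completes the proof. □

### A.2 Proof of Theorem 5

Fair signs are pairwise independent exactly when they are orthonormal.

**Upper bounds.** The products $y_ty_t'$ are orthonormal. Bessel's inequality for $\mathbf 1_{\mathcal E}$ gives $T(\rho p_c)^2\le p_c$, which is the bound on $M_*$.

For the Euclidean norm, put $\gamma=2f/(f+1)\in(1,2)$. Let $\mathcal A$ be the operator on $L^2(\mathcal D)$ with kernel $\mathbf 1[|\phi(x)-\phi(x')|\le\alpha]$, and let $s_1\ge s_2\ge\cdots$ be its singular values. Fix $\lambda>0$. Using the cells of Section 4, put
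$$\bar w_i=\sum_{j\sim i}w_j,\qquad\epsilon_i=(\lambda/\bar w_i)^{2/(f+1)},\qquad\Sigma=\sum_i(\bar w_i/\lambda)^\gamma.$$

If $\phi(x)\in V_i$, the row of the kernel at $x$ is the indicator of a ball inside $\bigcup_{j\sim i}V_j$. If $\epsilon_i\ge1$, replace this row by zero. Otherwise, replace it by a nearest member of an $\epsilon_i$-net from (3), taken for the law of $Z$ conditioned on that union. The resulting operator $\mathcal A'$ satisfies
$$\operatorname{rank}\mathcal A'\le C_f\Sigma,\qquad\|\mathcal A-\mathcal A'\|_{\mathrm{HS}}^2\le\sum_iw_i\bar w_i\epsilon_i\le\lambda^2\Sigma.$$
The number of singular values of $\mathcal A$ that are at least $\lambda$ is at most $\operatorname{rank}\mathcal A'+\lambda^{-2}\|\mathcal A-\mathcal A'\|_{\mathrm{HS}}^2\le C_f\Sigma$.

By Jensen's inequality and Claim 2,
$$\sum_i\bar w_i^\gamma\le K^\gamma\sum_iw_i^\gamma\le K^\gamma\Big(\sum_iw_i^2\Big)^{\gamma-1}\le K^\gamma p_c^{\gamma-1}.$$
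Taking $\lambda=s_k$ gives $s_k\le C_f\,p_c(kp_c)^{-1/\gamma}$. Ky Fan's inequality now yields
$$T\rho p_c\le\sum_t\langle y_t,\mathcal Ay_t\rangle\le\sum_{k\le T}s_k\le C_f(Tp_c)^{1-1/\gamma}.$$
Thus $T\le C_f\,p^{-1}\rho^{-\gamma}$.

**Lower bounds.** It suffices to treat $p=1/2$. Indeed, take $2^k$ distant translates of a representation, indexed by an independent uniform $\sigma\in\{-1,1\}^k$. Use the tasks $y_t\prod_{j\in S}\sigma_j$ for all $t$ and all $S\subseteq\{1,\dots,k\}$. They are fair and orthonormal, and they keep their advantages. The number of tasks is multiplied by $2^k$ and the congregation is divided by $2^k$. The bound for $M_*$ now follows from Theorem 2.

For $M_2$, let $Z$ be the sum of a uniform point of $[0,1]^f$ and an independent vector with a smooth density supported in the ball of radius $1/4$. Then $Z$ is uniform modulo $\mathbb Z^f$. Take $\alpha=1/(6\sqrt f)$. The density $\nu$ of $Z-Z'$ is smooth, even, and positive on the closed ball of radius $\alpha$. The divergence theorem and stationary phase on the sphere (Hörmander, 1983, Section 7.7) give, uniformly as $|k|\to\infty$,
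$$\mathbb E\big[\cos(2\pi\langle k,Z-Z'\rangle)\mathbf 1_{\mathcal E}\big]=\frac{\alpha^{(f-1)/2}\,\nu(\alpha k/|k|)}{\pi|k|^{(f+1)/2}}\cos\Big(2\pi\alpha|k|-\frac{(f+1)\pi}4\Big)+O_f\big(|k|^{-(f+3)/2}\big).$$

The cosine on the right is at least $1/2$ on spherical shells of thickness $2\sqrt f$, repeating with period $6\sqrt f$. The unit cubes about the lattice points of such a shell cover its middle part of thickness $\sqrt f$. So for large $R$, there are at least $c_fR^f$ vectors $k\in\mathbb Z^f$ with $R\le|k|\le2R$ for which the expectation is at least $c_fR^{-(f+1)/2}$. Keep one from each pair $\pm k$.

By the addition formula, one of the functions $\cos(2\pi\langle k,z\rangle)$ and $\sin(2\pi\langle k,z\rangle)$, call it $g_k$, satisfies
$$\mathbb E[g_k(Z)g_k(Z')\mathbf 1_{\mathcal E}]\ge c_fR^{-(f+1)/2}.$$
Given $Z$, draw the labels $y_k$ independently with means $g_k(Z)$. Since $Z$ is uniform modulo $\mathbb Z^f$, these labels are fair and orthonormal.

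Finally, with probability $3/4$, replace $Z$ by one distant point and draw fresh independent fair labels. The congregation becomes at least $9/16$, and each $\mathbb E[y_ky_k'\mathbf 1_{\mathcal E}]$ is divided by $16$. Choosing $R=c_f\rho^{-2/(f+1)}$ gives $c_f\rho^{-\gamma}$ tasks of advantage at least $\rho$, for all $\rho$ below a threshold depending only on $f$. For the remaining $\rho$, the bound $M_2\ge1$ suffices. □
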